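\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Learning Latent Events without Detecting Change Points:\\ The Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message log is a superposition of streams emitted by hidden events. Each event has a signature, which is a distribution over $M$ message types. Satpathi, Deb, Srikant and Yan proposed to learn the signatures by cutting the log into episodes and running LDA on them. They proved that the cuts are accurate when episodes are long, but gave no guarantee for the signatures. We solve the learning problem itself for Poisson streams. We show that one of their assumptions, namely that events start and stop one at a time, can replace anchor words, priors and independence between events. Our algorithm finds the number of events and their signatures in polynomial time. It never looks for a change point, and it succeeds even if most episodes contain no message at all. We also prove a matching lower bound. For linearly independent signatures and episodes of about $h$ messages, a log of length $\Theta\big((M+M/h+1/h^3)/\epsilon^2\big)$ is necessary and sufficient for $\ell_1$ error $\epsilon$, and we determine the corresponding expression for arbitrary separated signatures. The constants depend on how active and how well separated the events are. Finally, we characterize when the signatures remain identifiable without time stamps.
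\end{abstract}

\section{Introduction}
A fault in a large network makes many components write error messages to a common log. Several faults can be in progress at once, and different faults can trigger the same messages. Satpathi, Deb, Srikant and Yan \cite{source} posed the resulting inference problem: from the log alone, determine how many kinds of events there are, the message distribution (\emph{signature}) of each, and how often and when each one occurred.

Their algorithm, CD-LDA, has two stages. A change-point detector cuts the log into \emph{episodes}, during which the set of active events is constant. Latent Dirichlet Allocation then treats the episodes as documents. The analysis in \cite{source} covers the first stage. It assumes that every episode is a fixed fraction of the log, and it uses $\Omega(M^{1+c})$ messages, where $M$ is the number of message types. This leaves open whether the log determines the signatures, how long it must be, and whether it has to be segmented at all.

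{\bf Motivating Example:} Suppose that a link flaps thousands of times a day and that an overloaded server stalls about as often. Stalls tend to overlap with flaps, and both produce time-outs, retries and failed calls, in different proportions. A single incident produces two or three messages, and often none. A month of data contains a great many messages from both faults. Yet there is no stretch of the log that can be reliably marked as an episode.

The example shows three difficulties.
\begin{itemize}
\item Change points may be undetectable. An occurrence that is expected to emit $h$ Poisson messages is silent with probability $e^{-h}$.
\item Events overlap and influence one another, so their schedule has no known distribution.
\item An event need not have a message type of its own, and the signatures need not be linearly independent.
\end{itemize}
We overcome all three with an assumption that \cite{source} makes in passing: only one event starts or stops at each episode boundary.

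\subsection{Contributions}
We measure time in units in which at most one message arrives on average. The log has length $T$, and change points are at least $h$ apart, where $h$ may be much smaller than $1$. Let $k$ be such that the $k$-th tensor powers of the $E$ signatures are linearly independent. Thus $k=1$ for linearly independent signatures, and $k=E-1$ works for any distinct ones. Let $\ell$ be the least even integer greater than $k$.
\begin{itemize}
\item \emph{Learning without segmentation:} We give an algorithm, PV, that recovers $E$ and all signatures for every one-at-a-time schedule in which each event is sufficiently active (Theorem~\ref{th:upper}). For fixed $k$ its running time is polynomial, and it is linear in the number of messages.

\item \emph{The optimal sample complexity:} Suppose that each event changes on the order of $T/h$ times, and put $\Gamma=1+1/h$. The log length that PV needs for $\ell_1$ error $\epsilon$ is of order
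\begin{equation}\label{eq:main}
\frac{\Gamma^{2k+1}}{\epsilon^2}+M\min\left\{\frac{\Gamma}{\epsilon^4},\ \frac{\Gamma^{\ell-1}}{\epsilon^2}\right\}.
\end{equation}
No estimator does better (Theorem~\ref{th:lower}). The bounds match jointly in $h$, $M$ and $\epsilon$, with no logarithmic gap. For $h\ge1$ the order is $M/\epsilon^2$, which is what one needs to learn a single distribution from direct samples.

\item \emph{Occurrences and random schedules:} PV estimates how often each event occurred even when no occurrence can be detected. It dates all occurrences once $h$ is of order $\log T$. It also learns arbitrarily coupled random on/off sources that have no minimum episode length (Corollaries~\ref{cor:count}--\ref{cor:random}).

\item \emph{Logs without time stamps:} Suppose that only the message distributions of successive episodes are known. For positive, linearly independent signatures over an independent background, we give a necessary and sufficient condition for identifiability (Theorem~\ref{th:clock}).
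\end{itemize}

\subsection{Context and Related Work}
{\bf Topic models and mixtures:} Provable topic modeling starts from given documents. It typically relies on anchor words \cite{agm}, under which nearly minimax rates are known \cite{bbw,kewang}, or on a special law for the topic weights \cite{tensor}. Rabani, Schulman and Swamy \cite{rss} learn separated distributions from $O(M\,\mathrm{polylog}\,M)$ groups of samples, each group drawn from a single component. A log provides neither documents nor such groups. A likelihood-based factor model for Poisson event data was recently proposed in \cite{romero}.

{\bf Switching sources:} In load monitoring, Hart \cite{hart} uses the one-at-a-time principle to cluster detected jumps. Behr, Holmes and Munk \cite{behr} separate step functions over a known finite alphabet when the steps are long enough to be resolved. Moment methods for hidden Markov models \cite{sharan} need no segmentation, but they assume Markov dynamics, and $E$ on/off events have $2^E$ joint states.

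{\bf Estimation without detection:} The closest work in spirit is multi-target detection \cite{mtd,mtdnote}, where waveforms are estimated from autocorrelations although their occurrences are lost in Gaussian noise. In \cite{mtd}, occurrences are either disjoint or placed by a Poisson law, and the case of several waveforms is studied by parameter counting and experiments. Our occurrences have arbitrary durations and overlap freely.

{\bf Tools that we borrow:} High powers of locally averaged increments are used to extract jumps from noisy financial data \cite{jpv}. Our spectral step is the standard whitening and diagonalization method \cite{tensor}, applied to tensor powers as in \cite{bcmv}. Our dimension reduction adapts barycentric spanners \cite{ak} to an approximation algorithm of Alon and Naor \cite{an}. Working in the cut norm to avoid logarithmic losses is an idea from \cite{gv}. Lower bounds from matching moments appear in \cite{rss,bnr}, and a term like $M/\epsilon^4$ is known for Gaussian mixtures \cite{dwyz}.

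To our knowledge, no earlier result gives even consistency for the problem of \cite{source} with a general schedule and bounded $h$.

\section{Problem Statement and Preliminaries}
{\bf Messages and events:} There are $M\ge2$ message types and $E\ge1$ events. Event $e$ has a signature $p_e$, which is a probability vector in $\R^M$. It also has a rate $a_e(t)\ge0$, which is a step function on $[0,T]$. We call the event \emph{on/off} if $a_e$ takes only the values $0$ and $\bar a_e$. A constant background $b\in\R_+^M$ is allowed. Messages of type $m$ arrive as a Poisson process of intensity $\Lambda_m(t)$, independently over $m$, where
\[
\Lambda(t)=b+\sum_{e=1}^E a_e(t)\,p_e,\qquad \|\Lambda(t)\|_1\le1 .
\]
The inequality fixes the unit of time. Within an episode, the types are i.i.d.\ from a mixture and the inter-arrival times are exponential. So this is the episode model of \cite{source}, specialized to Poisson streams whose rates add.

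A \emph{change point} is a time $\tau$ at which some rate has a jump $\Delta a_e(\tau)\ne0$. It is \emph{clean} if exactly one rate jumps, and $\tau$ is at distance at least $h$ from $0$, from $T$ and from all other change points.

\begin{definition}\label{def:class}
Let $K,h>0$, let $\gamma,\kappa\in(0,1]$ and $\zeta\ge0$, and let $k\ge1$ be an integer. An instance is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] There are at most $K$ change points, and at most $\zeta K$ of them are not clean.
\item[(A2)] For every $e$, $\sum_{\tau\ \mathrm{clean}}(\Delta a_e(\tau))^2\ge\gamma K$.
\item[(A3)] For all $c\in\R^E$, $\|\sum_e c_e\,p_e^{\otimes k}\|_1\ge\kappa\|c\|_\infty$.
\end{itemize}
\end{definition}
Jumps have size at most $1$, so (A1) and (A2) give $E\le1/\gamma$. Apart from these conditions the schedule is arbitrary.

\begin{remark}\label{rem:sep}\em
If $E\ge2$ and $\|p_e-p_f\|_1\ge\Delta$ for all $e\ne f$, then (A3) holds with $k=E-1$ and $\kappa=(\Delta/2)^k$. To see this, fix $e$. For $f\ne e$ put $x_f=(x-\ip{x}{p_f}\one)/2$, where $x=\mathrm{sign}(p_e-p_f)$. Then $\|x_f\|_\infty\le1$, $\ip{x_f}{p_f}=0$ and $\ip{x_f}{p_e}\ge\Delta/2$. Pairing with $\bigotimes_{f\ne e}x_f$ isolates $c_e$.
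\end{remark}

\begin{remark}\em
Some restriction on simultaneous changes is needed. If $p_1$ is positive and $t>0$ is small, then replacing $(p_1,a_1,a_2)$ by $\big(\frac{p_1-tp_2}{1-t},(1-t)a_1,a_2+ta_1\big)$ leaves $\Lambda$ unchanged.
\end{remark}

{\bf Problem Statement:} We are given the log, which has $n$ messages, and the parameters of Definition~\ref{def:class}. We must output $\wh E$ and $\wh p_1,\dots,\wh p_{\wh E}$. The \emph{loss} is infinite if $\wh E\ne E$. Otherwise it is $\max_e\|\wh p_e-p_e\|_1$, minimized over relabelings.

{\bf Notations:} A \emph{test} is a vector in $[-1,1]^M$. For a matrix $S$, $\|S\|_\square$ is the maximum of $x^\top Sy$ over tests $x,y$; it is attained at sign vectors. The symbols $C_k,c_k$ denote positive constants that depend only on $k$. The symbol $C$ denotes a quantity bounded by $(2/(\gamma\kappa))^{C_k}$, and $A\lesssim B$ means $A\le CB$. Their values may change from line to line. With $\ell$ the least even integer greater than $k$, put
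\begin{equation}\label{eq:rho}
\delta_d=\frac{\sqrt{T(1+1/h)^{d-1}}}{Kh},\qquad
\rho=\delta_{2k+2}+\zeta+\min\Big\{(\sqrt M\delta_2+\zeta)^{1/2},\ \sqrt M\delta_\ell\Big\}.
\end{equation}
Note that $\delta_d$ increases with $d$, and that $\delta_d^2=\Gamma^{d-1}/T$ when $T=Kh$.

We use the following result of \cite{an}. There are an absolute constant $\alpha>0$ and a deterministic polynomial-time algorithm that, given $S$, finds sign vectors $y,z$ with $y^\top Sz\ge\alpha\|S\|_\square$. We write $c_0=2+2/\alpha$.

\section{Algorithm PV}
CD-LDA compares the messages to the left and to the right of a time $t$, and maximizes the discrepancy over $t$. When episodes are short, noise dominates this discrepancy. PV (for \emph{power variation}) instead integrates tensor powers of a local discrepancy over all $t$. The noise then averages out, and the one-at-a-time rule removes every product of two different signatures.

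\subsection{Power Variations of the Log}
Let $\psi(s)=(2/h)\,\mathrm{sign}(s)$ for $|s|\le h/2$, and $\psi(s)=0$ otherwise. For $t\in I=[h/2,T-h/2]$ put
\[
D(t)=\int\psi(s-t)\Lambda(s)\,ds .
\]
Assign each message independently and uniformly to one of $J=2k+5$ sublogs $N_1,\dots,N_J$. These are independent Poisson processes of intensity $\Lambda/J$. Define $\wh D_j(t)\in\R^M$ and, for even $d\le2k+2$, the tensor $\wh V_d$ by
\[
\wh D_{j,m}(t)=J\!\!\sum_{s:(s,m)\in N_j}\!\!\psi(s-t),\qquad
\wh V_d=\frac{d+1}{Kh}\int_I\wh D_1(t)\otimes\cdots\otimes\wh D_d(t)\,dt .
\]
The target of $\wh V_d$ is
\[
V_d=\sum_e w_{e,d}\,p_e^{\otimes d},\qquad w_{e,d}=\frac1K\sum_{\tau\ \mathrm{clean}}(\Delta a_e(\tau))^d .
\]
By (A1), (A2) and H\"older's inequality, $w_{e,d}\ge\gamma^{d/2}$ and $\sum_e w_{e,d}\le1$.

\begin{lemma}\label{lem:mean}
$\|\E\wh V_d-V_d\|_1\le(d+1)2^d\zeta$.
\end{lemma}
\begin{proof}
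By independence, $\E\wh V_d=\frac{d+1}{Kh}\int_I D(t)^{\otimes d}dt$. Since $\Lambda$ is a step function,
\begin{equation}\label{eq:tri}
D(t)=\sum_\tau\Delta\Lambda(\tau)\,(1-2|t-\tau|/h)_+ .
\end{equation}
The triangle around a clean change point lies in $I$ and overlaps no other triangle. If event $e$ changes there, the triangle contributes $\frac h{d+1}(\Delta a_e(\tau))^dp_e^{\otimes d}$ to the integral. The remaining triangles cover a length of at most $\zeta Kh$, and $\|D(t)\|_1\le2$.
\end{proof}

\subsection{Choosing a Few Tests}
The log is too short to estimate all $M^d$ entries of $V_d$. We therefore find $r=\lfloor1/\gamma\rfloor+1>E$ tests whose values nearly determine every signature. Let $\wh Q$ be the symmetrized version of $\wh V_2$, computed from $N_{2k+3},N_{2k+4}$ in place of $N_1,N_2$. Put
\[
\eta=C_k(\sqrt M\delta_2+\zeta),\qquad\lambda=2(r+1)\eta,
\]
where $C_k$ is the constant that makes \eqref{eq:good1} below hold. For a matrix $X$ whose rows are tests, let $G(X)=X\wh QX^\top+\lambda\,\mathrm{Id}$. Write $X_{-i}$ for $X$ without row $i$, and put
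\[
S_i=\wh Q-\wh QX_{-i}^\top G(X_{-i})^{-1}X_{-i}\wh Q,\qquad s_i(x)=\lambda+x^\top S_ix .
\]
By the Schur complement formula, replacing the row $x_i$ by $x$ multiplies $\det G(X)$ by $s_i(x)/s_i(x_i)$. Algorithm~\ref{alg:tests} is a local search on this determinant.

\begin{algorithm}[ht]
\caption{Choosing the tests}\label{alg:tests}
\begin{algorithmic}[1]
\State Start from the $r\times M$ matrix $X=0$.
\State For each $i$, find sign vectors $y,z$ with $y^\top S_iz\ge\alpha\|S_i\|_\square$, and put $x_i'=(y+z)/2$.
\State If $s_i(x_i')>2s_i(x_i)$ for some $i$, replace $x_i$ by $x_i'$ for one such $i$ and go to step 2.
\State \Return $X$ and $R=\wh QX^\top G(X)^{-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Extracting the Signatures}
Add the test $x_0=\one$. For $\mathbf j\in\{0,\dots,r\}^k$ write $x_{\mathbf j}=x_{j_1}\otimes\cdots\otimes x_{j_k}$. For $0\le i\le r$, let $\wh H_i$ be the symmetrized version of the matrix with entries
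\[
\ip{\wh V_{2k+2}}{x_{\mathbf j}\otimes x_{\mathbf j'}\otimes x_i\otimes x_0}.
\]
Let $\wh L$ be the matrix whose columns $\wh L_{\mathbf j}\in\R^M$ are defined by
\[
\ip{x}{\wh L_{\mathbf j}}=\ip{\wh V_\ell}{x_{\mathbf j}\otimes x_0^{\otimes(\ell-k-1)}\otimes x}\quad\text{for all }x\in\R^M .
\]

{\bf Putting it all together:} Algorithm~\ref{alg:pv} diagonalizes the matrices $\wh H_i$ to find the test values of each signature. It then returns to $\R^M$ in one of two ways, which account for the minimum in \eqref{eq:main}.

\begin{algorithm}[ht]
\caption{PV}\label{alg:pv}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:tests}, and form $\wh H_0,\dots,\wh H_r$ and $\wh L$.
\State Put $\sigma=\gamma^{k+1}\kappa^2/\big(4r(c_0(r+1))^k\big)$. Let $\wh E$ be the number of eigenvalues of $\wh H_0$ above $\sigma/2$.
\State Let the columns of $B$ be the corresponding orthonormal eigenvectors, each divided by the square root of its eigenvalue. Put $A_i=B^\top\wh H_iB$.
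\State Draw a standard Gaussian $g\in\R^{r+1}$. Let $\wh o_1,\dots,\wh o_{\wh E}$ be orthonormal eigenvectors of $\sum_ig_iA_i$.
\State Put $\wh y_{e,i}=\wh o_e^\top A_i\wh o_e$ and $\phi_e=B\wh o_e$.
\If{$(\sqrt M\delta_2+\zeta)^{1/2}\le\sqrt M\delta_\ell$}
\State \Return $\wh p_e=R\,(\wh y_{e,1},\dots,\wh y_{e,r})^\top$ for each $e$.
\Else
\State \Return $\wh p_e=\wh L\phi_e/\ip{\one}{\wh L\phi_e}$ for each $e$.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of PV}
\subsubsection{Computational complexity of PV}
We count operations on real numbers. The functions $\wh D_j$ are step functions with at most $3n$ breakpoints in all. One sweep that maintains running integrals gives $\wh Q$ in $O(nM+M^2)$ operations. A second sweep gives the $\wh H_i$ and $\wh L$ in $CnM$ operations, without forming the higher tensors. On the success event of Theorem~\ref{th:upper}, Algorithm~\ref{alg:tests} makes at most $r\log_2(1+2/\lambda)$ replacements (Lemma~\ref{lem:tests}). We abort if it makes more, or if a step is undefined. Since $\gamma K\le T/h$, we have $\delta_2\ge\gamma/\sqrt T$. The total cost is therefore $CnM+\mathrm{poly}(C,M,\log T)$.

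\subsubsection{The sample complexity of PV}
\begin{theorem}\label{th:upper}
There is $C\le(2/(\gamma\kappa))^{C_k}$ with the following property. If $C\rho\le1$, then on every admissible instance, with probability at least $0.9$, PV returns $\wh E=E$ and has loss at most $C\rho$.
\end{theorem}

\begin{proof}
We use two lemmas, which are proved in Appendices~\ref{app:conc} and~\ref{app:tests}.

\begin{lemma}\label{lem:conc}
Let $d\le2k+2$ be even, and let $\mathcal F$ be a fixed finite set of tensor products of $d$ tests. Then
\[
\E\max_{F\in\mathcal F}|\ip{\wh V_d-V_d}{F}|\le C_k\big(\sqrt{\log(2|\mathcal F|)}\,\delta_d+\zeta\big).
\]
\end{lemma}

\begin{lemma}\label{lem:tests}
Suppose that $\|\wh Q-V_2\|_\square\le\eta\le1$. Then Algorithm~\ref{alg:tests} stops after at most $r\log_2(1+2/\lambda)$ replacements. The columns of $R$ have $\ell_1$ norm at most $\sqrt{c_0}$, and for all $e$,
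\[
\|p_e-RXp_e\|_1\le\omega:=\sqrt{2c_0r\lambda/\gamma}.
\]
\end{lemma}

Put $\bar\delta=\delta_{2k+2}+\zeta$. For $\rho\le1$, both $\bar\delta$ and $\sqrt M\delta_2+\zeta$ are at most $\rho$. By enlarging the constant in the hypothesis, we may thus assume that $\bar\delta$, $\eta$ and $\omega$ are below any required threshold of the form $1/C$.

\textbf{Step 1: Concentration.} Apply Lemma~\ref{lem:conc} to the $4^M$ pairs of sign vectors. By Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:good1}
\|\wh Q-V_2\|_\square\le\eta .
\end{equation}
Condition on such a $\wh Q$. Then $X$ is fixed, and the law of $N_1,\dots,N_{2k+2}$ is unchanged. Put $y_e=(1,Xp_e)\in[-1,1]^{r+1}$, $u_e=y_e^{\otimes k}$ and $w_e=w_{e,2k+2}$. Replacing $\wh V_d$ by $V_d$ in the definitions of $\wh H_i$ and $\wh L$ gives
\[
H_i=\sum_ew_ey_{e,i}\,u_eu_e^\top,\qquad L=\sum_ew_{e,\ell}\,p_eu_e^\top .
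\]
Apply Lemma~\ref{lem:conc} and Markov's inequality to families of sizes $(r+1)^{2k+1}$, $2^M(r+1)^k$ and $(r+1)^k$. With probability at least $0.94$, for all $i$ and $\mathbf j$,
\begin{equation}\label{eq:good2}
\|\wh H_i-H_i\|_{\mathrm{op}}\lesssim\bar\delta,\qquad
\|\wh L_{\mathbf j}-L_{\mathbf j}\|_1\lesssim\sqrt M\delta_\ell+\zeta,\qquad
|\ip{\one}{\wh L_{\mathbf j}-L_{\mathbf j}}|\lesssim\bar\delta .
\end{equation}

\textbf{Step 2: The tests preserve (A3).} By Lemma~\ref{lem:tests}, $\|(RXp_e)^{\otimes k}-p_e^{\otimes k}\|_1\le k2^k\omega\le\kappa/(2E)$. So for all $c\in\R^E$,
\[
\frac\kappa2\|c\|_\infty\le\Big\|R^{\otimes k}\sum_ec_e(Xp_e)^{\otimes k}\Big\|_1
\le\big(c_0(r+1)\big)^{k/2}\Big\|\sum_ec_eu_e\Big\|_2 .
\]
Since $w_e\ge\gamma^{k+1}$ and $\|c\|_\infty\ge\|c\|_2/\sqrt r$, the matrix $H_0$ has exactly $E$ nonzero eigenvalues, all at least $\sigma$. Weyl's inequality and \eqref{eq:good2} give $\wh E=E$. The display also gives $\|u_e-u_f\|_2\ge1/C$ for $e\ne f$. The map $y\mapsto y^{\otimes k}$ is $C$-Lipschitz on the cube, so $\|y_e-y_f\|_2\ge1/C$.

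\textbf{Step 3: Diagonalization.} Let $W$ be the $E\times E$ matrix with columns $\sqrt{w_e}B^\top u_e$. We have $\|B\|_{\mathrm{op}}^2\le2/\sigma$, $B^\top\wh H_0B=\mathrm{Id}$ and $WW^\top=B^\top H_0B$. Hence $\|WW^\top-\mathrm{Id}\|_{\mathrm{op}}\lesssim\bar\delta$. The orthogonal polar factor $O$ of $W$ therefore satisfies $\|W-O\|_{\mathrm{op}}\lesssim\bar\delta$, and so
\begin{equation}\label{eq:diag}
\|A_i-O\,\mathrm{diag}(y_{1,i},\dots,y_{E,i})\,O^\top\|_{\mathrm{op}}\lesssim\bar\delta .
\end{equation}
With probability at least $0.98$, we have $\|g\|_2^2\le100(r+1)$ and $|\ip{g}{y_e-y_f}|\ge\|y_e-y_f\|_2/(100r^2)$ for all $e\ne f$. Then $\sum_ig_iA_i$ is within $C\bar\delta$ of a symmetric matrix whose eigenvalue gaps are at least $1/C$ and whose eigenvectors are the columns $o_e$ of $O$. The Davis--Kahan theorem gives $\|\wh o_e-o_e\|_2\lesssim\bar\delta$ after relabeling and changing signs. The signs do not affect the output. By \eqref{eq:diag} and the definition of $W$,
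\begin{equation}\label{eq:dual}
|\wh y_{e,i}-y_{e,i}|\lesssim\bar\delta,\qquad
\big|\sqrt{w_f}\,\ip{\phi_e}{u_f}-1_{\{e=f\}}\big|\lesssim\bar\delta .
\end{equation}

\textbf{Step 4: Returning to $\R^M$.} By Lemma~\ref{lem:tests} and \eqref{eq:dual}, the first output rule has error at most
\[
\omega+C\bar\delta\lesssim(\sqrt M\delta_2+\zeta)^{1/2}+\bar\delta .
\]
For the second rule, \eqref{eq:good2}, \eqref{eq:dual} and $\|\phi_e\|_1\le C$ give
\[
\|\wh L\phi_e-w_{e,\ell}w_e^{-1/2}p_e\|_1\lesssim\sqrt M\delta_\ell+\bar\delta .
\]
The coefficient of $p_e$ is at least $\gamma^{\ell/2}$. The right side equals $\rho$ when this rule is used, so normalizing costs only a factor $C$. In either case the loss is at most $C\rho$. The failure probabilities add up to at most $0.1$.
\end{proof}

\subsubsection{The optimality of PV}
PV uses only a few moments of the log. We now show that this loses nothing in the worst case.

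\begin{theorem}\label{th:lower}
For every $k$ there is $c_k>0$ with the following property. Let $M\ge2$, $h>0$, $K\ge2k+3$, $T=Kh$, $\zeta=0$ and $\gamma,\kappa\le c_k$. For every estimator there is an admissible instance, with $k+1$ on/off events, on which the loss is at least $c_k\min\{1,\rho\}$ with probability at least $1/4$.
\end{theorem}

\begin{remark}\em
Solving $\rho\asymp\epsilon$ for $T=Kh$ gives \eqref{eq:main}. Thus \eqref{eq:main} is the sample complexity for small $\epsilon$ and fixed $k,\gamma,\kappa$, among logs with $T\ge(2k+3)h$. The proof uses a random schedule so symmetric that nearby messages reveal only even power sums of the event intensities.
\end{remark}

\begin{proof}
Let $E=k+1$. By leaving one type unused, we may assume that $M$ is even.

\textbf{The schedule.} Divide time into rounds of length $h'=(2E+1)h$. Let $z^0,z^1,\dots$ be uniform in $\{\pm1\}^E$, and let $\pi_0,\pi_1,\dots$ be uniform permutations of the events, all independent. In a complete round $j$, the state $z(t)\in\{\pm1\}^E$ starts at $z^j$. For $1\le i\le E$, coordinate $\pi_j(i)$ is flipped at time $jh'+ih$, and it is set to its value in $z^{j+1}$ at time $jh'+(E+i)h$. After the last complete round, $z$ stays constant. There are at most $K$ change points, and all are clean. Each event changes at least $\lfloor K/(2E+1)\rfloor\ge K/(4E+2)$ times.

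\textbf{The signatures.} Put $\mathbf u=\one/M$. For $\xi\in\{\pm1\}^{M/2}$ put $\mathbf g_\xi=(\xi,-\xi)/M$, and let $\mathbf u'=\mathbf g_{(1,\dots,1)}$. Let $\theta_e=\pi(2e-E-1)/(2E)$ and $s=\sin(\pi/(4E))$. Choose $c\in\R^E$ with $\|c\|_\infty=1$ and
\begin{equation}\label{eq:c}
\sum_ec_e\exp(\mathrm i\nu\theta_e)=0\quad\text{for all odd $\nu$ with }1\le\nu\le\ell-3 .
\end{equation}
This is possible because there are only $\ell-2<E$ real equations. For $0\le\theta\le\pi/(4E)$ and $0\le\epsilon\le s^2/(4E)$ define
\[
v_e=\frac1{8E}\Big[\cos(\theta_e+\theta)\,\mathbf u+\frac s2\sin(\theta_e+\theta)\,\mathbf u'+\epsilon c_e\mathbf g_\xi\Big],\qquad
\Lambda(t)=\frac{\mathbf u}2+\sum_ez_e(t)v_e .
\]
Since $\cos(\theta_e+\theta)\ge s$, we have $0<v_e\le\mathbf u/(4E)$ and $\mathbf u/4\le\Lambda\le3\mathbf u/4$ entrywise. This is an on/off instance with $b=\mathbf u/2-\sum_ev_e$, $\bar a_e=2\|v_e\|_1\ge s/(4E)$ and
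\begin{equation}\label{eq:sig}
p_e=\mathbf u+\frac s2\tan(\theta_e+\theta)\,\mathbf u'+\frac{\epsilon c_e}{\cos(\theta_e+\theta)}\,\mathbf g_\xi .
\end{equation}
For a common $\theta$, signatures with different indices are at distance at least $s\pi/(2E)-2\epsilon/s\ge s/E$. This holds even if they use different $\xi$. By Remark~\ref{rem:sep}, every realization is admissible when $\gamma,\kappa\le c_k$. Let $P_v$ be the law of the log, averaged over the schedule. It suffices to bound the error probability from below under these laws, since some fixed schedule is at least as bad as the average.

\textbf{The divergence.} Add a coordinate $0$, and put $\bar v_e=(-\ip{\one}{v_e},v_e)$ and $\bar q=(1/2,\mathbf u/2)$. For a tensor $Z$ of order $j$, let $\|Z\|_*$ be the largest entrywise ratio of $|Z|$ to $\bar q^{\otimes j}$. Put $\Sigma_j(v)=\sum_e\bar v_e^{\otimes j}$. The following lemma is proved in Appendix~\ref{app:kl}.

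\begin{lemma}\label{lem:kl}
Let $v,v'$ belong to the family above, and let $2\le d\le2k+2$. Suppose that $\|\bar v_e-\bar v_e'\|_*\le\beta$ for all $e$, and that $\|\Sigma_j(v)-\Sigma_j(v')\|_*\le\beta'$ for all even $j$ with $2\le j<d$. Then
\[
\KL(P_v\|P_{v'})\le C_k\big(\beta'^2/\delta_2^2+\beta^2/\delta_d^2\big).
\]
\end{lemma}
In both cases below, $v'$ is the member with $\theta=\epsilon=0$.

\textbf{Case 1: $\epsilon=0$.} For even $j\le2k$, the tensor $\bar v_e^{\otimes j}$ is a trigonometric polynomial in $\theta_e+\theta$. Its coefficients do not depend on $e$, and its frequencies $\nu$ are even, with $|\nu|<2E$. For every such $\nu\ne0$ we have $\sum_e\exp(\mathrm i\nu\theta_e)=0$. Hence $\Sigma_j(v)$ does not depend on $\theta$. Lemma~\ref{lem:kl} with $d=2k+2$ and $\beta'=0$ gives
\[
\KL(P_v\|P_{v'})\le C_k\theta^2/\delta_{2k+2}^2 .
\]
Take $\theta=c_k\min\{1,\delta_{2k+2}\}$, so that this is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. By \eqref{eq:sig}, the two sets of signatures are at distance at least $s\theta/2$. So under one of the two laws, the loss is at least $s\theta/4$ with probability at least $1/4$.

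\textbf{Case 2: $\theta=0$.} For even $j<\ell$, the tensor $(\bar v_e')^{\otimes(j-1)}$ has only odd frequencies, of size at most $\ell-3$. Thus \eqref{eq:c} gives $\sum_ec_e(\bar v'_e)^{\otimes(j-1)}=0$, and the part of $\Sigma_j(v)$ that is linear in $\epsilon$ vanishes. Lemma~\ref{lem:kl} with $d=\ell$, $\beta=C_k\epsilon$ and $\beta'=C_k\epsilon^2$ gives, for every $\xi$,
\[
\KL(P_v\|P_{v'})\le C_k\big(\epsilon^4/\delta_2^2+\epsilon^2/\delta_\ell^2\big).
\]
Take $\epsilon=c_k\min\{1,(\sqrt M\delta_2)^{1/2},\sqrt M\delta_\ell\}$, so that this is at most $(M\log2)/32$.

Suppose that $M\ge64$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsy} gives at least $2^{M/16}$ vectors $\xi$ with pairwise Hamming distance at least $M/16$. By \eqref{eq:sig} and the separation noted after it, their sets of signatures are at pairwise distance at least $\epsilon/4$. By Fano's inequality, for some $\xi$ the loss is at least $\epsilon/8$ with probability at least $1-\frac12-\frac{16}M\ge\frac14$. If $M<64$, then $\sqrt M\delta_\ell\le8\delta_{2k+2}$, and Case 1 already gives a bound of this order.

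The larger of the two bounds is at least $c_k\min\{1,\rho\}$.
\end{proof}

\section{Occurrences, Random Schedules and Missing Time Stamps}
\subsection{Counting and Dating the Occurrences}
The problem of \cite{source} also asks how often and when each event occurred. The first question can be answered for every $h$. Because of silent occurrences, the second requires longer episodes. The three corollaries of this section are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:count}
In Theorem~\ref{th:upper}, suppose that event $e$ is on/off and has $K_e$ clean change points. On the same success event, $\bar a_e$ and $K_e$ can be computed with relative error at most $C(\delta_{2k+2}+\zeta)$.
\end{corollary}

\begin{corollary}\label{cor:times}
Suppose that $\zeta=0$ and that all jumps have size at least $a_{\min}$. There is $C'\le(2/(\gamma\kappa a_{\min}))^{C_k}$ such that the following holds if $C'\rho\le1$ and $h\ge C'\log T$. With probability at least $0.8$, a polynomial-time procedure finds every change point to within $C'\log T$ and reports no false ones. For each change point it gives the event that changed and the sign of the jump.
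\end{corollary}

\subsection{Schedules with No Minimum Episode Length}
The next result covers coupled Markov chains on $\{0,1\}^E$ that flip one coordinate at a time, as well as dynamics with unbounded memory. Nothing about the dynamics has to be learned.

\begin{corollary}\label{cor:random}
Suppose that the events are on/off, that $\bar a_e\ge a_{\min}$ and that (A3) holds. Let the schedule be random, with no simultaneous switches, and let the log be Poisson given the schedule. Suppose that, given the past of the schedule, each event switches with intensity at least $\nu_0$, and that these intensities sum to at most $\nu$. Then for fixed $k$ and $\epsilon\le1$, PV has loss at most $\epsilon$ with probability at least $0.8$ once
\[
T\ge M\cdot\mathrm{poly}(1/\epsilon,1/\kappa,1/a_{\min},1/\nu_0,\nu).
\]
\end{corollary}

\subsection{Logs without Usable Time Stamps}
Suppose that the total message rate is distorted in an unknown way. Then even very long episodes reveal only the distributions
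\[
q_j=\Lambda_j/\|\Lambda_j\|_1,\qquad \Lambda_j=b+\sum_ea^j_ep_e,\qquad j=0,\dots,K.
\]
The difference $q_j-q_{j-1}$ is no longer a multiple of a signature. We call $(b,(p_e),(a^j))$ a \emph{representation} of the sequence $(q_j)$ if the following hold:
\begin{itemize}
\item the vectors $b,p_1,\dots,p_E$ are linearly independent;
\item each $a^j\in\R_+^E$ differs from $a^{j-1}$ in exactly one coordinate $e(j)$;
\item every event changes at least once.
\end{itemize}
The \emph{context} of change $j$ is the vector $(a^j_f)_{f\ne e(j)}$ of the other rates.

\begin{theorem}\label{th:clock}
Fix a representation of $(q_j)$. If every event changes in at least two different contexts, then all representations of $(q_j)$ have the same set of signatures. If some event with a positive signature changes in only one context, then they do not.
\end{theorem}
For example, it suffices that each event has an occurrence whose start and end see different sets of other active events. The proof is in Appendix~\ref{app:clock}.

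\section{Conclusions and future work}
When events change one at a time, their signatures can be read from the power variations of the log. Segmentation is unnecessary, and the cost of short episodes is given by \eqref{eq:main}. Two questions remain. Our constants are polynomial in $1/\gamma$ and $1/\kappa$ for fixed $k$, but we have not determined the best dependence on them, or on $E$. Also, Theorem~\ref{th:clock} concerns identifiability only. We do not know an efficient algorithm for short episodes without time stamps.

\appendices
\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}
Let $N$ be a Poisson process with finite mean measure $\mu$. Let $f_F$, $F\in\mathcal F$, be functions with $|f_F|\le\Phi$. We first recall the symmetrization bound
\begin{equation}\label{eq:sym}
\E\max_F\Big|\int f_F\,d(N-\mu)\Big|\le2\Big(\log(2|\mathcal F|)\int\Phi^2d\mu\Big)^{1/2}.
\end{equation}
By Jensen's inequality we may replace $\mu$ on the left by an independent copy $N'$ of $N$. The difference $N-N'$ is a Poisson process of mean $2\mu$ whose points carry independent fair signs. Given the points, the sub-Gaussian maximal inequality bounds the expected maximum by $(2\log(2|\mathcal F|)\sum\Phi^2)^{1/2}$, where the sum is over the points. A second use of Jensen's inequality gives \eqref{eq:sym}.

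Now write
\[
\wh D_1\otimes\cdots\otimes\wh D_d-D^{\otimes d}
=\sum_{i=1}^d\wh D_1\otimes\cdots\otimes\wh D_{i-1}\otimes(\wh D_i-D)\otimes D^{\otimes(d-i)} .
\]
Let $\mu$ be the mean measure of a sublog, and let $F=x^1\otimes\cdots\otimes x^d$. The $i$-th term contributes $\int f_F\,d(N_i-\mu)$ to $\ip{\wh V_d-\E\wh V_d}{F}$, where
\[
f_F(s,m)=\frac{(d+1)J}{Kh}\,x^i_m\int_I\psi(s-t)\prod_{j<i}\ip{x^j}{\wh D_j(t)}\prod_{j>i}\ip{x^j}{D(t)}\,dt .
\]
Let $n_j(s)$ be the number of messages of $N_j$ in $[s-h,s+h]$. If $|t-s|\le h/2$, then $|\ip{x^j}{\wh D_j(t)}|\le2Jn_j(s)/h$. Also $\|D(t)\|_1\le2$ and $\int|\psi|=2$. Hence
\[
|f_F(s,m)|\le\Phi(s):=\frac{C_k}{Kh}\prod_{j<i}\frac{n_j(s)}h .
\]
The $n_j(s)$ are independent Poisson variables with means at most $2h$, so $\E(n_j(s)/h)^2\le4(1+1/h)$. It follows that $\E\int\Phi^2d\mu\le C_k\delta_d^2$. Apply \eqref{eq:sym} conditionally on $N_1,\dots,N_{i-1}$, take expectations using Jensen's inequality, and sum over $i$. Lemma~\ref{lem:mean} bounds the bias. \qed

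\section{Proof of Lemma \ref{lem:tests}}\label{app:tests}
If $Y$ has at most $r+1$ rows, all of them tests, then
\begin{equation}\label{eq:pert}
\|Y(\wh Q-V_2)Y^\top\|_{\mathrm{op}}\le(r+1)\eta=\lambda/2 .
\end{equation}
Since $V_2\succeq0$, we get $G(Y)\succeq(\lambda/2)\mathrm{Id}$. So the Schur complement $s_i(x)$ is at least $\lambda/2$ for every test $x$. The determinant of $G(X)$ starts at $\lambda^r$ and more than doubles at each replacement. By Hadamard's inequality it never exceeds $(2+\lambda)^r$. This bounds the number of replacements.

Consider the final $X$, and write $G=G(X)$. The sign vectors $y,z$ found for $S_i$ satisfy
\[
\alpha\|S_i\|_\square\le y^\top S_iz=s_i\big(\tfrac{y+z}2\big)-s_i\big(\tfrac{y-z}2\big)\le2s_i(x_i).
\]
Since also $\lambda\le2s_i(x_i)$, we obtain
\begin{equation}\label{eq:local}
s_i(x)\le c_0\,s_i(x_i)\quad\text{for all $i$ and all tests $x$.}
\end{equation}

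Fix a test $x$, and let $Y$ be $X$ with the row $x$ appended. Write $G(Y)$ as the Gram matrix of vectors $b_1,\dots,b_r,b_*$. Decompose $b_*=\sum_ic_ib_i+b_\perp$, with $b_\perp$ orthogonal to $b_1,\dots,b_r$. Then $c=G^{-1}X\wh Qx=R^\top x$. The numbers $s_i(x)$ and $s_i(x_i)$ are the squared distances of $b_*$ and $b_i$ from the span of $\{b_j:j\le r,\ j\ne i\}$. Therefore
\[
s_i(x)=\|b_\perp\|_2^2+c_i^2\,s_i(x_i).
\]
By \eqref{eq:local}, $c_i^2\le c_0$ for $1\le i\le r$. As $x$ is an arbitrary test, this is the bound on the columns of $R$.

By \eqref{eq:local} again, $\|b_\perp\|_2^2\le c_0\min_is_i(x_i)$. Since $V_2$ has rank less than $r$, \eqref{eq:pert} shows that $G$ has an eigenvalue of at most $2\lambda$. So $\sum_i1/s_i(x_i)=\mathrm{tr}\,G^{-1}\ge1/(2\lambda)$, and thus $\|b_\perp\|_2^2\le2c_0r\lambda$.

Finally, put $\tilde x=x-X^\top c$. Then $\|\tilde x\|_\infty^2\le(1+\|c\|_1)^2\le(r+1)(1+\|c\|_2^2)$. Hence
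\[
\gamma\ip{p_e}{\tilde x}^2\le\tilde x^\top V_2\tilde x\le\tilde x^\top\wh Q\tilde x+\lambda(1+\|c\|_2^2)=\|b_\perp\|_2^2\le2c_0r\lambda .
\]
Since $\ip{p_e}{\tilde x}=\ip{x}{p_e-RXp_e}$, maximizing over $x$ finishes the proof. \qed

\section{Proof of Lemma \ref{lem:kl}}\label{app:kl}
Add dummy messages of type $0$ at rate $1-\|\Lambda(t)\|_1$. They can be deleted again, so this does not decrease the divergence. The arrival times now form a unit-rate Poisson process that is independent of $z$. Given $z$ and the times, the types are independent, with laws
\[
q(t)=\bar q+\sum_ez_e(t)\bar v_e\ \ge\ \bar q/2 .
\]
Split the arrivals into \emph{clusters} by cutting at every gap of length at least $2h'$. During round $j$, the state depends only on $(z^j,\pi_j,z^{j+1})$. Given the times, different clusters therefore depend on disjoint sets of independent variables. The divergence is thus the expected sum of the divergences of the clusters. A cluster with times $t_1,\dots,t_m$ has law
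\[
\mu_v=\E_z\big[q(t_1)\otimes\cdots\otimes q(t_m)\big].
\]

\textbf{Large clusters.} We use the joint convexity of the divergence and the bound $\KL\le\chi^2$. Writing $q'$ for the laws under $v'$,
\[
\KL(\mu_v\|\mu_{v'})\le\E_z\sum_{i=1}^m2\|q(t_i)-q'(t_i)\|_*^2\le2E^2\beta^2m .
\]

\textbf{Small clusters.} Let $m<d$, and expand the product that defines $\mu_v$. Each term chooses a set $A\subseteq\{1,\dots,m\}$ of positions and an event $e_i$ for each $i\in A$. Its coefficient is $\E\prod_{i\in A}z_{e_i}(t_i)$. The law of $z$ is invariant under permutations of the events. So the coefficient depends on $(e_i)$ only through the partition of $A$ into positions with equal events. The law is also invariant under $z_e\mapsto-z_e$ for each $e$. So the coefficient vanishes unless all blocks of the partition have even size.

By M\"obius inversion, the sum of $\bigotimes_{i\in A}\bar v_{e_i}$ over the choices that induce a given partition is an integer combination of similar sums, one for each coarsening, over the choices that are constant on its blocks. Up to the order of the slots, each such sum is the tensor product of the $\Sigma_j(v)$ over the block sizes $j$. These sizes are again even.

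Thus $\mu_v$ is a linear combination of permuted tensor products of $\bar q$ and of the $\Sigma_j(v)$ with $j\le m$ even. The coefficients do not depend on $v$, and their absolute values sum to at most $C_k$. The norm $\|\cdot\|_*$ is multiplicative, and $\|\bar v_e\|_*\le1/(2E)$, so $\|\Sigma_j\|_*\le1$. Hence $\|\mu_v-\mu_{v'}\|_*\le C_k\beta'$, and $\mu_v=\mu_{v'}$ when $m=1$. Since $\mu_{v'}\ge2^{-m}\bar q^{\otimes m}$, the bound $\KL\le\chi^2$ gives $\KL(\mu_v\|\mu_{v'})\le C_k\beta'^2$.

\textbf{Counting.} Let $2\le j\le d$. A message in a cluster of size at least $j$ has at least $j-1$ others within distance $2h'(j-1)$. By the Mecke formula, the expected number of such messages is at most
\[
T\min\{1,(4h'(j-1))^{j-1}\}\le C_kT(1+1/h)^{-(j-1)}=C_k/\delta_j^2 .
\]
Use this with $j=2$ for the clusters of sizes $2,\dots,d-1$, and with $j=d$ for the larger ones. \qed

\section{Proofs of the Corollaries}\label{app:cor}
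\textbf{Corollary \ref{cor:count}.} By \eqref{eq:good2} and \eqref{eq:dual}, the numbers $\ip{\phi_e}{\wh y_e^{\otimes k}}$ and $\ip{\one}{\wh L\phi_e}$ are, up to a common sign, within $C\bar\delta$ of $w_e^{-1/2}$ and $w_{e,\ell}w_e^{-1/2}$. All weights lie in $[1/C,1]$. So we obtain $w_{e,2k+2}$ and $w_{e,\ell}$ with relative error $C\bar\delta$. Now $w_{e,d}=K_e\bar a_e^d/K$ and $\ell<2k+2$. Hence
\[
\bar a_e=(w_{e,2k+2}/w_{e,\ell})^{1/(2k+2-\ell)},\qquad K_e=Kw_{e,\ell}/\bar a_e^\ell ,
\]
and substituting the estimates proves the claim. \qed

\textbf{Corollary \ref{cor:times}.} By (A3), the signatures are at pairwise distance at least $\Delta=\kappa/k$. By Theorem~\ref{th:upper}, with probability at least $0.9$ the loss is at most $\Delta/10$. Let $\mathcal X$ consist of $\one$ and the tests $\mathrm{sign}(\wh p_e-\wh p_f)$. Put $\beta=\Delta a_{\min}/100$. Recompute $D$ and $\wh D_J$, which uses the remaining sublog, with $h$ replaced by $h_0=C\beta^{-2}\log T$. We choose the constants so that $4\le h_0\le h/3$.

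The variable $\ip{x}{\wh D_J(t)-D(t)}$ is a centered Poisson integral of a function bounded by $2J/h_0$. Its variance is at most $4J/h_0$. By Bernstein's inequality and a union bound, with probability at least $0.9$ it has absolute value at most $\beta$ for all $x\in\mathcal X$ and all integers $t\in[h_0/2,T-h_0/2]$.

Flag such a $t$ if $|\ip{\one}{\wh D_J(t)}|\ge a_{\min}/2$. By \eqref{eq:tri}, the integer nearest to each change point is flagged, and every flagged time is within $h_0/2$ of a change point. Cutting at gaps longer than $h_0$ therefore gives exactly one group of flagged times per change point.

At a flagged time, $D(t)$ is a multiple of the signature $p_e$ of the event that changed, and $\ip{\one}{\wh D_J(t)}$ has the sign of the jump. The vector $\wh q=\wh D_J(t)/\ip{\one}{\wh D_J(t)}$ satisfies $|\ip{x}{\wh q-p_e}|\le4\beta/a_{\min}=0.04\Delta$ for all $x\in\mathcal X$. So $\max_{x\in\mathcal X}|\ip{x}{\wh q-\wh p_f}|$ is at most $0.14\Delta$ for $f=e$, and at least $0.66\Delta$ for $f\ne e$. Minimizing over $f$ identifies the event. \qed

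\textbf{Corollary \ref{cor:random}.} Put $K=2\nu T$ and $\gamma=a_{\min}^2\nu_0/(8\nu)$, and let $C$ be the constant of Theorem~\ref{th:upper}. Put $\zeta=\min\{\epsilon/(2C),\nu_0/(8\nu)\}$ and $h=\zeta/(40\nu)$. Suppose that $T\ge100\nu/\nu_0^2$.

The compensated switch counts are orthogonal martingales whose variances sum to at most $\nu T$. By Chebyshev's inequality, with probability at least $0.95$ there are at most $K$ switches, and each event has at least $\nu_0T/2$ of them.

A switch is followed by another within time $h$ with conditional probability at most $\nu h$. So the expected number of change points that are not clean is at most $2\nu^2hT+2\nu h\le2\nu hK$. By Markov's inequality, with probability at least $0.95$ this number is at most $\zeta K\le\nu_0T/4$. On these two events, (A1) and (A2) hold.

Finally, $\rho\le\zeta+2\sqrt M\delta_{2k+2}$ and $\delta_{2k+2}^2=(1+1/h)^{2k+1}/(4\nu^2h^2T)$. So $C\rho\le\epsilon$ for $T$ of the stated size, and Theorem~\ref{th:upper} applies conditionally on the schedule. \qed

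\section{Proof of Theorem \ref{th:clock}}\label{app:clock}
\textbf{Sufficiency.} Let primes denote a second representation. Both $(b,p_1,\dots,p_E)$ and $(b',p'_1,\dots,p'_{E'})$ are bases of the span of the $q_j$, so $E'=E$. Let $y$ be the linear functional on this span with $y(b')=1$ and $y(p'_e)=0$ for all $e$. Since $\Lambda_j$ is a positive multiple of $\Lambda'_j$, we have $y(\Lambda_j)>0$.

The plane spanned by $\Lambda_{j-1}$ and $\Lambda_j$ contains $p_{e(j)}$, and it meets $\ker y$ in the line spanned by $p'_{e'(j)}$. So every $p_e$ with $y(p_e)=0$ is a primed signature. It suffices to show that $A=\{e:y(p_e)\ne0\}$ is empty.

Put $U=\mathrm{span}\{p_e:e\notin A\}$, and put $\tilde p_e=p_e/y(p_e)$ for $e\in A$. For a change $j$ with $e(j)\in A$, the vector
\[
x_j=\Lambda_j-y(\Lambda_j)\tilde p_{e(j)}=\Lambda_{j-1}-y(\Lambda_{j-1})\tilde p_{e(j)}
\]
is a multiple of $p'_{e'(j)}$. In the unprimed basis, its coefficient on $b$ is $1$, and its coefficients on the $p_f$ with $f\ne e(j)$ are the context of change $j$. The distinct vectors among the $x_j$ are thus multiples of distinct primed signatures outside $U$. Since $U$ is spanned by other primed signatures, they are linearly independent modulo $U$.

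If $j<j'$ are consecutive among the changes of events in $A$, then $\Lambda_{j'-1}-\Lambda_j\in U\subseteq\ker y$. Hence
\[
x_{j'}-x_j\equiv y(\Lambda_j)\big(\tilde p_{e(j)}-\tilde p_{e(j')}\big)\pmod U .
\]
Suppose that $A$ is not empty. An event in $A$ changes in two different contexts. So there is a sequence $(e_1,\xi_1),\dots,(e_m,\xi_m)$ of pairs of the form $(e(j),x_j)$ such that
\[
e_1=e_m,\qquad\xi_1\ne\xi_m,\qquad\xi_{i+1}-\xi_i\equiv t_i(\tilde p_{e_i}-\tilde p_{e_{i+1}})\pmod U\quad\text{with }t_i>0 .
\]
Take a shortest sequence with these properties. Suppose that $e_i=e_{i'}$ for some $i<i'$ with $(i,i')\ne(1,m)$. By minimality $\xi_i=\xi_{i'}$. Deleting the terms $i+1,\dots,i'$ then gives a shorter sequence, which is impossible. So $e_1,\dots,e_{m-1}$ are distinct.

It follows that the vectors $\tilde p_{e_i}-\tilde p_{e_{i+1}}$, $i<m$, form a minimal dependent family modulo $U$. The same is then true of the vectors $\xi_{i+1}-\xi_i$. Differences of linearly independent vectors form a minimal dependent family only if the corresponding edges form a cycle, where a loop or a double edge counts as a cycle. So every vertex has even degree in the multigraph with edges $\{\xi_i,\xi_{i+1}\}$. But these edges form a walk from $\xi_1$ to $\xi_m\ne\xi_1$, in which $\xi_1$ has odd degree. This contradiction shows that $A$ is empty.

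\textbf{Necessity.} Suppose that $p_e$ is positive and that $e$ changes only in the context $(c_f)_{f\ne e}$. For small $t>0$, the vector $p'=p_e-t(b+\sum_{f\ne e}c_fp_f)$ is positive, and
\[
\frac{\Lambda_j}{1+ta^j_e}=b+\sum_{f\ne e}\frac{a^j_f+ta^j_ec_f}{1+ta^j_e}\,p_f+\frac{a^j_e}{1+ta^j_e}\,p' .
\]
When an event $f\ne e$ changes, only the coefficient of $p_f$ moves. When $e$ changes, the coefficient of each $p_f$ stays equal to $c_f$, and only that of $p'$ moves. After normalizing $p'$, this is a representation of $(q_j)$ with a signature outside the span of $p_1,\dots,p_E$. \qed

\end{document}
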